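\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\tensor}[1]{\mathbf{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lop}{\mathcal{L}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\title{Constraint Preservation in Physics-Informed Kriging:\\ Sharp Distribution-Free Bounds in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-information-aided Kriging (PhIK) reconstructs a field from $N$ observations, using the empirical mean and covariance of $M$ simulations. If each simulation satisfies a linear constraint up to an error $\epsilon$ in a normed space $V$, a theorem of Yang, Tartakovsky and Tartakovsky bounds the constraint error of the prediction. That bound contains the inverse covariance matrix and can be an arbitrarily large multiple of $\epsilon$. We first improve it under the same hypotheses. We then determine the true size of the error when the observed field is one more realization of the model. If $M\ge 2(N+1)/\delta$, then with probability $1-\delta$ the error is $O(\epsilon\,d_N(V)/\sqrt\delta)$, for every model, every set of locations and every regularization parameter. Here $d_N(V)$ is the largest Banach--Mazur distance from a subspace of $V$ of dimension at most $N$ to Euclidean space. It equals $1$ for $L^2$ and $H^1$, and $N^{|1/2-1/p|}$ for $L^p$. We prove a matching lower bound for every $V$, and show that no distribution-free bound exists unless $M$ is at least of order $N/\delta$. For inner product norms and large ensembles, the optimal bound is exactly $\epsilon(1+\delta^{-1/2})/2$.
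\end{abstract}

\section{Introduction}

The quality of a Gaussian process regression (GPR), or Kriging, prediction depends on the prior mean and covariance. When observations are scarce and a stochastic simulation model is available, both can be estimated from an ensemble of simulations. This is the PhIK method of Yang, Tartakovsky and Tartakovsky~\cite{YTT}. Its main attraction is that the prediction inherits the linear constraints satisfied by the simulations, e.g., boundary conditions or a vanishing divergence.

Simulations satisfy such constraints only approximately. Suppose that the realizations $Y^1,\dots,Y^M$ obey $\|\Lop Y^m-g^m\|\le\epsilon$, where $\Lop$ is a linear operator with values in a normed space $V$. The main theorem of~\cite[Theorem 2.1]{YTT} states that the prediction $\hat y$ from the data $\bm y\in\R^N$ satisfies
\begin{equation}\label{eq:old}
\|\Lop\hat y-\bar g\|\le\epsilon+\Big[2\epsilon\sqrt{\tfrac{M}{M-1}}+\sigma(g)\Big]\,
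\big\|(\tensor C+\alpha\tensor I)^{-1}(\bm y-\bm\mu)\big\|_\infty\sum_{i=1}^N\sqrt{C_{ii}}.
\end{equation}
Here $\bm\mu$ and $\tensor C$ are the empirical mean and covariance at the observation locations, $\alpha$ is a regularization parameter, and $\bar g$ and $\sigma(g)$ are the empirical mean and standard deviation of the $g^m$. The matrix $\tensor C$ is often nearly singular and $\alpha$ is small. Hence~\eqref{eq:old} leaves open whether PhIK turns small numerical errors into large violations of the physics.

Later bounds for a modified PhIK~\cite{YBTT} and for bifidelity PhIK~\cite{YZL} also contain the norm of an inverse covariance matrix; see~\cite{Swiler} for a survey. Constraints that hold exactly under the prior are treated in~\cite{Jidling,Henderson,Nass}. Residual bounds for a different predictor, which uses the differential operator directly, are given in~\cite{Tan}. We know of no earlier bound for PhIK that is uniform over models, locations and $\alpha$, and of no earlier lower bound.

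In this work, we show that the amplification of $\epsilon$ is governed by the geometry of $V$, through a constant $\kappa_N(V)$ that lies between $d_N(V)$ and $2d_N(V)$. Theorem~\ref{thm:any} applies to arbitrary data and contains an improvement of~\eqref{eq:old} as a special case. Our main result, Theorem~\ref{thm:main}, applies when the observed field is exchangeable with the simulations. It bounds the error by a quantity that does not involve $\tensor C$, $\alpha$, $\bm y$ or the locations, and it requires no moments of the field. Theorem~\ref{thm:lower} shows that this bound has the optimal order in every normed space, and identifies the optimal constant for large ensembles and small $\delta$. In particular, the worst-case amplification stays bounded as observations are added if and only if the norm is equivalent to an inner product norm.

Section~\ref{sec:method} states the results and extends them to noisy data, multilevel Monte Carlo (MLMC) and active learning. Section~\ref{sec:ex} compares the bounds on two examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

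\section{Methodology}\label{sec:method}

We first recall PhIK and define $\kappa_N(V)$. We then give the upper bounds, the lower bounds and the extensions.

\subsection{PhIK framework}\label{sec:frame}

Let $U$ be a vector space of real functions on a domain $D$, let $(V,\|\cdot\|)$ be a nonzero real normed space, and let $\Lop:U\to V$ be linear. Fix locations $\bm x^{(1)},\dots,\bm x^{(N)}\in D$ and a number $\alpha>0$. We are given $M\ge2$ pairs $(Y^m,g^m)\in U\times V$ whose residuals satisfy
\begin{equation}\label{eq:res}
r^m:=\Lop Y^m-g^m,\qquad \|r^m\|\le\epsilon.
\end{equation}
Put $\bar g=\frac1M\sum_{m=1}^M g^m$ and $\sigma(g)^2=\frac1{M-1}\sum_{m=1}^M\|g^m-\bar g\|^2$. All random quantities below are assumed measurable.

Let $\bm Y^m\in\R^N$ be the vector of values of $Y^m$ at the locations, and let $\bm\mu$ be the average of $\bm Y^1,\dots,\bm Y^M$. Let $\tensor A$ be the $N\times M$ matrix with columns $(\bm Y^m-\bm\mu)/\sqrt{M-1}$, so that $\tensor C=\tensor A\tensor A^\trans$. With $\mu_{MC}$ and $k_{MC}$ the empirical mean and covariance functions, the PhIK prediction is
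\[
\hat y(\bm x)=\mu_{MC}(\bm x)+\sum_{i=1}^Na_i\,k_{MC}(\bm x,\bm x^{(i)}),\qquad
\bm a=(\tensor C+\alpha\tensor I)^{-1}(\bm y-\bm\mu).
\]
As in the ensemble Kalman filter~\cite{Evensen}, it is a combination of the ensemble members:
\begin{equation}\label{eq:w}
\hat y=\sum_{m=1}^Mw_mY^m,\qquad w_m=\frac1M+\frac{v_m}{\sqrt{M-1}},\qquad \bm v=\tensor A^\trans\bm a,\qquad \sum_{m=1}^Mv_m=0.
\end{equation}
We write $\hat g=\sum_mw_mg^m$ for the corresponding prediction of the right-hand side. Then $\Lop\hat y-\hat g=\sum_mw_mr^m$. If $g^m=g$ is deterministic, then $\hat g=\bar g=g$.

\subsection{The geometry of the norm}

For $\xi=(\xi_1,\dots,\xi_n)\in V^n$, put $|\xi|=(\sum_j\|\xi_j\|^2)^{1/2}$. A real matrix $\tensor T$ with $n$ columns acts on $\xi$ by $(\tensor T\xi)_i=\sum_jT_{ij}\xi_j$. We call $\tensor T$ a contraction if its spectral norm satisfies $\|\tensor T\|_2\le1$. Define
\[
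\kappa_k=\kappa_k(V)=\sup\big\{|\tensor T\xi| : |\xi|\le1,\ \tensor T\text{ a contraction of any size and of rank at most }k\big\}.
\]
Let $\kappa_k^\circ$ be the same supremum over orthogonal $k\times k$ matrices. For a finite-dimensional space $E$, let $d(E)$ be the infimum of $\|J\|\,\|J^{-1}\|$ over isomorphisms $J$ from $E$ onto a Euclidean space. Let $d_k=d_k(V)$ be the supremum of $d(E)$ over subspaces $E\subseteq V$ with $1\le\dim E\le k$.

\begin{lem}\label{lem:kappa}
For every $k\ge1$:
\begin{enumerate}
\item[(a)] $1\le\kappa_k\le\sqrt k$.
\item[(b)] $\kappa_k=1$ if $V$ is an inner product space.
\item[(c)] $\kappa_k\le k^{|1/2-1/p|}$ if $V$ is isometric to a subspace of an $L^p$ space, $1\le p\le\infty$. Equality holds if $V$ also contains $\ell_p^k$ isometrically.
\item[(d)] $d_k\le\kappa_k\le2\kappa_k^\circ\le2d_k$.
\end{enumerate}
\end{lem}

These facts are essentially known in the local theory of Banach spaces~\cite{Pisier,TJ}. Appendix~\ref{app:kappa} derives them from theorems of Kwapie\'n and Tomczak-Jaegermann. Part (c) holds with equality for the usual $L^p$ and integer-order Sobolev norms on an open set, because bump functions with disjoint supports span $\ell_p^k$.

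\subsection{Error bounds}

Our first theorem assumes nothing about the origin of the data.

\begin{thm}\label{thm:any}
Fix an ensemble satisfying~\eqref{eq:res}. Let $\bm y$ be any deterministic or square-integrable random vector. Put $\tensor S=\E\,\bm v\bm v^\trans$ and $\beta=\|\tensor S\|_2^{1/2}$, and let $k\ge\max\{1,\operatorname{rank}\tensor S\}$. The choice $k=N$ is always allowed. Then
\begin{equation}\label{eq:any}
\big(\E\|\Lop\hat y-\bar g\|^2\big)^{1/2}\le\epsilon+\kappa_k\,\beta\Big[\epsilon\sqrt{\tfrac M{M-1}}+\sigma(g)\Big].
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:any}. For deterministic $\bm y$ we can take $k=1$, so that $\kappa_k=1$, and
\[
\beta=(\bm a^\trans\tensor C\bm a)^{1/2}\le\min\Big\{\|\bm a\|_\infty\sum_{i=1}^N\sqrt{C_{ii}},\ \frac{\|\bm y-\bm\mu\|_2}{2\sqrt\alpha}\Big\}.
\]
Here we used $|C_{ij}|\le\sqrt{C_{ii}C_{jj}}$ and $t/(t+\alpha)^2\le1/(4\alpha)$ for $t\ge0$. Thus~\eqref{eq:any} implies~\eqref{eq:old}, with the factor $2$ removed.

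If $\bm y$ had mean $\bm\mu$ and covariance $\tensor C+\alpha\tensor I$, we would have $\beta\le1$. A new realization of the model does not have these empirical moments, and its second moment may even be infinite. The next theorem shows that the error is nevertheless controlled by $\kappa_N$. For $0<\delta<1$, define
\[
c_\delta=\frac{1+\delta^{-1/2}}2,\qquad
\theta=\frac{N+1}{\delta(M+1)},\qquad
\Gamma=\min\{\kappa_{N+1}c_\delta,\ 1+\kappa_Nc_\delta\}.
\]

\begin{thm}\label{thm:main}
Let $(Y^m,g^m)$, $m=0,1,\dots,M$, be exchangeable random pairs satisfying~\eqref{eq:res}, e.g., independent realizations of one stochastic model. Let $\hat y$ be the PhIK prediction from the ensemble $Y^1,\dots,Y^M$ and the data $\bm y=\bm Y^0$. If $\theta<1$, then each of the following bounds holds with probability at least $1-\delta$:
\begin{align}
\|\Lop\hat y-\hat g\|&\le\frac{\Gamma+\theta}{1-\theta}\,\epsilon,\label{eq:main}\\
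\|\Lop\hat y-\bar g\|&\le\frac{\Gamma+\theta}{1-\theta}\,\epsilon+\frac{\kappa_N+\sqrt\theta}{(1-\theta)\sqrt\delta}\,s(g).\label{eq:mainbar}
\end{align}
Here $s(g)^2=\frac1{M+1}\sum_{m=0}^M\|g^m-\tilde g\|^2$, and $\tilde g$ is the average of $g^0,\dots,g^M$. If $V$ is an inner product space, then $\Gamma+\theta$ can be replaced by $c_\delta$ in both bounds.
\end{thm}

The proof is in Appendix~\ref{app:main}. The probability is taken over both the ensemble and the observed field. Comparing the two bounds shows that the term involving the spread of $g$ is not a violation of the constraint. It arises because the data move the predicted right-hand side from $\bar g$ to $\hat g$.

For a deterministic $g$ and $\theta\le1/2$, the error is $O(\epsilon/\sqrt\delta)$ in $L^2$ or $H^1$, however many observations there are. In $L^p$ it is $O(\epsilon N^{|1/2-1/p|}/\sqrt\delta)$, and in any norm it is $O(\epsilon\sqrt{N/\delta})$. Noise and model discrepancy can be included as follows.

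\begin{corollary}\label{cor:noise}
In Theorem~\ref{thm:main}, let the data be $\bm y=\bm Y^0+\bm\eta+\bm b$. Assume that, conditionally on all the pairs, the noise satisfies $\E\,\bm\eta\bm\eta^\trans\preceq\nu^2\tensor I$. The discrepancy $\bm b$ is arbitrary. Then, with probability at least $1-2\delta$,
\[
\|\Lop\hat y-\hat g\|\le\frac{\Gamma+\theta}{1-\theta}\,\epsilon+\epsilon\sqrt{\tfrac M{M-1}}
\Big[\frac{\kappa_N\,\nu}{2\sqrt{\alpha\delta}}+\big(\bm b^\trans(\tensor C+\alpha\tensor I)^{-1}\bm b\big)^{1/2}\Big].
\]
\end{corollary}

\begin{proof}
Put $\tensor B=\tensor A^\trans(\tensor C+\alpha\tensor I)^{-1}$. By~\eqref{eq:w}, the perturbation adds $\sum_m(\tensor B\bm\eta+\tensor B\bm b)_mr^m/\sqrt{M-1}$ to $\Lop\hat y-\hat g$. The conditional second moment matrix of $\tensor B\bm\eta$ has rank at most $N$ and norm at most $\nu^2/(4\alpha)$. Inequality~\eqref{eq:rand} of Appendix~\ref{app:any} and Markov's inequality therefore bound the noise term, outside an event of probability $\delta$. For the other term, use the Cauchy--Schwarz inequality and $\tensor B^\trans\tensor B\preceq(\tensor C+\alpha\tensor I)^{-1}$.
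\end{proof}

With the usual choice $\alpha=\nu^2$, noise does not change the order of the bound.

\subsection{Sharpness}

The lower bounds hold for each fixed operator, norm and set of locations, under one nondegeneracy condition:
\begin{equation}\label{eq:onto}
\text{the map } u\mapsto\big(u(\bm x^{(1)}),\dots,u(\bm x^{(N)}),\Lop u\big)\text{ from $U$ to $\R^N\times V$ is onto.}
\end{equation}
For example, \eqref{eq:onto} holds for the Dirichlet trace $\Lop:C(\overline D)\to C(\partial D)$ on a bounded domain, with distinct interior locations and any norm on $C(\partial D)$.

Let $Q(M,\delta)\in[0,\infty]$ be the best distribution-free amplification factor for Monte Carlo ensembles. That is, $Q(M,\delta)$ is the infimum of all $t$ such that
\[
\mathbb P\big(\|\Lop\hat y-g\|>t\epsilon\big)\le\delta
\]
whenever $Y^0,\dots,Y^M$ are independent and identically distributed, satisfy~\eqref{eq:res} with a deterministic $g$, and $\bm y=\bm Y^0$.

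\begin{thm}\label{thm:lower}
Assume~\eqref{eq:onto}. There are absolute constants $c_0,C_0>0$ such that the following hold for every $V$, $N$ and $\alpha$.
\begin{enumerate}
\item[(i)] If $\delta\le1/32$ and $M\ge C_0N/\delta$, then
\[
c_0\,\frac{d_N(V)}{\sqrt\delta}\le Q(M,\delta)\le2\,\frac{d_N(V)}{\sqrt\delta}.
\]
\item[(ii)] For every $\delta\in(0,1)$,
\[
\frac{\kappa_N}{2}\sqrt{\frac{1-\delta}\delta}\le\liminf_{M\to\infty}Q(M,\delta)\le\limsup_{M\to\infty}Q(M,\delta)\le1+\kappa_Nc_\delta.
\]
In particular, both limits are asymptotic to $\kappa_N/(2\sqrt\delta)$ as $\delta\to0$.
\item[(iii)] If $V$ is an inner product space, then $\lim_{M\to\infty}Q(M,\delta)=c_\delta$ for every $\delta\in(0,1)$.
\item[(iv)] If $\delta\le1/8$ and $5\le M\le N/(8\delta)$, then $Q(M,\delta)=\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Thus the dependence of~\eqref{eq:main} on the norm, on $N$ and on $\delta$ is optimal, and so is the order of the ensemble size it requires.

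Now let $N$ grow along a sequence of locations for which~\eqref{eq:onto} holds. By (ii), the large-ensemble amplification stays bounded exactly when $\sup_N\kappa_N<\infty$. By statement (K) in Appendix~\ref{app:kappa}, applied to the completion of $V$, this happens exactly when the norm is equivalent to an inner product norm.

\subsection{Statistics estimated by MLMC}

In MLMC-based PhIK~\cite{YTT}, one has models $u_1,\dots,u_L$ with $\|\Lop u_l(\cdot;\omega)-g(\cdot;\omega)\|\le\epsilon_l$. Put $u_0=0$, $\epsilon_0=0$ and $\bar\epsilon_l=\epsilon_l+\epsilon_{l-1}$. Level $l$ consists of $M_l\ge2$ samples $\overline Y_l^m$ of $u_l-u_{l-1}$. The prior mean and covariance are the sums over $l$ of the empirical means and covariances. Let $\tensor A_l$ be the matrix of Section~\ref{sec:frame} for level $l$, and put $\tensor A=(\tensor A_1,\dots,\tensor A_L)$. As before, $\tensor C=\tensor A\tensor A^\trans$ and $\bm v=\tensor A^\trans\bm a$.

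\begin{corollary}
Let $k$ and $\beta$ be as in Theorem~\ref{thm:any}, and compute $\bar g$ and $\sigma(g)$ from the samples of level one. The MLMC-based prediction satisfies
\[
\big(\E\|\Lop\hat y-\bar g\|^2\big)^{1/2}\le\sum_{l=1}^L\bar\epsilon_l+\kappa_k\,\beta\Big[\Big(\sum_{l=1}^L\frac{M_l}{M_l-1}\bar\epsilon_l^{\,2}\Big)^{1/2}+\sigma(g)\Big].
\]
\end{corollary}

\begin{proof}
Put $r_1^m=\Lop\overline Y_1^m-g^m$, and $r_l^m=\Lop\overline Y_l^m$ for $l\ge2$. Then $\|r_l^m\|\le\bar\epsilon_l$. The entries of $\bm v$ sum to zero on each level, so
\[
\Lop\hat y-\bar g=\sum_{l,m}\frac{r_l^m}{M_l}+\sum_{l,m}\frac{v_{l,m}\,r_l^m}{\sqrt{M_l-1}}+\sum_m\frac{v_{1,m}(g^m-\bar g)}{\sqrt{M_1-1}}.
\]
Apply~\eqref{eq:rand} to the last two sums.
\end{proof}

\subsection{Active learning}

The active learning algorithm of~\cite{YTT} puts each new observation at a maximum of the posterior variance. The resulting locations depend on the ensemble but not on the observed values. Theorem~\ref{thm:any} applies to them directly. To retain Theorem~\ref{thm:main}, it is enough to select the locations with part of the ensemble. The whole ensemble can still be used for prediction.

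\begin{corollary}
Suppose that the $N$ locations and $\alpha$ are arbitrary functions of $Y^1,\dots,Y^{M_0}$, where $M_0\le(M+1)/2$. Then each bound of Theorem~\ref{thm:main} holds with probability at least $1-2\delta$.
\end{corollary}

\begin{proof}
Let each of the $M+1$ fields serve in turn as the observed one. Appendix~\ref{app:main} shows, for any locations and any $\alpha$, that the bound fails for fewer than $\delta(M+1)$ of them. Permuting the indices $0,M_0+1,\dots,M$ changes neither the joint law, nor the locations, nor $\alpha$. These indices therefore have the same failure probability, and there are at least $(M+1)/2$ of them.
\end{proof}

\subsection{Some discussions}

\subsubsection{Limitations}

Theorem~\ref{thm:main} requires exchangeability. For a misspecified model one must use Theorem~\ref{thm:any} or Corollary~\ref{cor:noise}, in which the discrepancy enters explicitly. Theorem~\ref{thm:main} also does not cover an $\alpha$ tuned on $\bm y$, or locations selected with the entire ensemble. The lower bounds concern the worst model, and a particular model may behave much better. Finally, like~\eqref{eq:old}, our bounds concern the constraint and not the reconstruction error.

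\subsubsection{Connection with other methods}

The proof of Theorem~\ref{thm:main} views PhIK as a ridge regression in which the simulations are the sample points. The combination of the leave-one-out identity with the trace bound on leverage scores is used by Forster and Warmuth~\cite{FW} and by Mourtada, Va\v skevi\v cius and Zhivotovskiy~\cite{MVZ}. They bound the risk of shrunken or truncated least squares predictions of a scalar response. Counting exceptional indices in an exchangeable sample is the basic device of conformal prediction~\cite{VGS}.

For inner product norms, these ideas and Markov's inequality already yield the order $\delta^{-1/2}$. What we add to them is the exact constant, the dependence on a general norm, and the lower bounds. Weaker guarantees for Banach-valued than for Hilbert-valued functions also appear in approximation from samples~\cite{ABDM}. For PhIK, Theorem~\ref{thm:lower} shows that such a loss is real and measures it for each space.

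\section{Examples}\label{sec:ex}

Both examples are evaluated analytically, and $g$ is deterministic in both.

\subsection{Clustered sensors}

Let $N\ge2$, and suppose that the model takes the values
\[
\bm Y=(s_1,\ s_1+\eta s_2,\ \dots,\ s_1+\eta s_N)^\trans=:\tensor B\bm s
\]
at the locations, where the $s_i$ are independent random signs and $\eta>0$ is small. Let $M\to\infty$ and then $\alpha\to0$. For the data $\bm y=\tensor B\bm s$, the limiting coefficients solve $\tensor B^\trans\bm a=\bm s$. Hence $|a_2|=1/\eta$ and $\bm a^\trans\tensor C\bm a=N$.

The right-hand side of~\eqref{eq:old} is then at least $2N\epsilon/\eta$ for every outcome. Theorem~\ref{thm:any} with fixed data gives $(1+\sqrt N)\epsilon$. In an inner product norm, Theorem~\ref{thm:main} gives $c_\delta\epsilon$ for all $N$ and $\eta$.

\subsection{A finite ensemble}

Take $N=15$ fixed locations and $1000$ independent solutions of any stochastic model. Use one solution as the observed field and the others as the ensemble. For $\delta=0.1$ we have $\theta=0.16$. With probability at least $0.9$, the constraint error is then below $2.48\,\epsilon$ if the norm is $L^2$ or $H^1$. The corresponding bound is $5.15\,\epsilon$ for $L^4$, and $10.2\,\epsilon$ for an arbitrary norm. These numbers are available before any simulation is run.

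\section{Conclusion}\label{sec:concl}

We have determined how much PhIK can amplify the constraint errors of its simulations when the data come from the model. Once the ensemble size exceeds a constant multiple of $N/\delta$, the worst-case amplification at confidence $1-\delta$ has order $d_N(V)/\sqrt\delta$. Below a smaller multiple of $N/\delta$ it is infinite. The conditioning of the covariance matrix plays no role in either statement. It remains open whether Theorem~\ref{thm:main} extends to locations chosen greedily from the entire ensemble.

\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

We use two published results.

\begin{itemize}
\item[(K)] (Lindenstrauss--Pe\l czy\'nski and Kwapie\'n; see~\cite[Chapter 2]{Pisier}.) A Banach space $E$ admits an isomorphism $J$ onto a Hilbert space with $\|J\|\,\|J^{-1}\|\le c$ if and only if $|\tensor T\xi|\le c|\xi|$ for all finite tuples $\xi$ in $E$ and all contractions $\tensor T$.
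\item[(TJ)] (Tomczak-Jaegermann~\cite[Theorem 18.4]{TJ}.) The $2$-summing norm of an operator of rank at most $k$ is at most $\sqrt2$ times the same norm computed with $k$ vectors.
\end{itemize}
Apply (TJ) to the operator $\bm t\mapsto\sum_jt_j\xi_j$ on $\ell_2^k$. It then says that for every normed space $E$, every $\xi\in E^k$ and every contraction $\tensor T$ with $k$ columns, there is a $k\times k$ contraction $\tensor T'$ with $|\tensor T\xi|\le\sqrt2\,|\tensor T'\xi|$.

\begin{proof}
(a) The $1\times1$ identity gives $\kappa_k\ge1$. The Cauchy--Schwarz inequality in each row gives $|\tensor T\xi|\le\|\tensor T\|_F|\xi|$. A contraction of rank at most $k$ has Frobenius norm $\|\tensor T\|_F\le\sqrt k$.

(b) Expand the $\xi_j$ in an orthonormal basis of their span, and apply $\tensor T$ to each coordinate.

(c) The cases $p=1,\infty$ follow from (a). For other $p$, approximation by simple functions reduces the claim to $V=\ell_p^n$. The bounds in (a) and (b) also hold for complex scalars. Interpolate between $\ell_2(\ell_2^n)$ and either $\ell_2(\ell_1^n)$ or $\ell_2(\ell_\infty^n)$, by the Riesz--Thorin theorem for mixed norms~\cite[Section 5.1]{BL}. The second endpoint has weight $2|1/2-1/p|$, which gives the bound $k^{|1/2-1/p|}$.

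For equality, let $\xi$ be the unit vector basis of $\ell_p^k$. Let $\tensor T$ have the $2^k$ rows $2^{-k/2}(\pm1,\dots,\pm1)$. Then $\tensor T^\trans\tensor T=\tensor I$, $|\xi|=k^{1/2}$ and $|\tensor T\xi|=k^{1/p}$. Test $\tensor T$ on $\xi$ if $p\le2$, and $\tensor T^\trans$ on $\tensor T\xi$ if $p\ge2$.

(d) The entries of a $k$-tuple span a space of dimension at most $k$, so (b) gives $\kappa_k^\circ\le d_k$.

Next, let $E\subseteq V$ have dimension at most $k$, and let $\xi\in E^n$. The vectors $(f(\xi_j))_{j\le n}$, $f\in E^*$, form a subspace of $\R^n$ of dimension at most $k$. The orthogonal projection $\tensor P$ onto this subspace satisfies $\tensor P\xi=\xi$. Hence $|\tensor T\xi|=|\tensor T\tensor P\xi|\le\kappa_k|\xi|$ for every contraction $\tensor T$. By (K), $d_k\le\kappa_k$.

Finally, write a contraction of rank at most $k$ as $\tensor T=\bm\Psi\bm\Phi^\trans$, where $\bm\Psi$ and $\bm\Phi$ are contractions with $k$ columns. Let $|\xi|\le1$. By (TJ) there is a $k\times k$ contraction $\bm\Psi_1$ with $|\tensor T\xi|\le\sqrt2\,|\bm\Psi_1\bm\Phi^\trans\xi|$. Choose $f\in(V^*)^k$ with $|f|=1$ that norms $\bm\Psi_1\bm\Phi^\trans\xi$. By (TJ) in $V^*$, there is a $k\times k$ contraction $\bm\Phi_1$ with
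\[
|\bm\Psi_1\bm\Phi^\trans\xi|=\langle\bm\Phi\bm\Psi_1^\trans f,\xi\rangle\le|\bm\Phi\bm\Psi_1^\trans f|\le\sqrt2\,|\bm\Phi_1\bm\Psi_1^\trans f|.
\]
The norm of $\bm\Phi_1\bm\Psi_1^\trans$ on $(V^*)^k$ equals the norm of its transpose on $V^k$. This is at most $\kappa_k^\circ$, because every square contraction is a convex combination of orthogonal matrices. Thus $\kappa_k\le2\kappa_k^\circ$.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\begin{proof}
Let $\bm v$ be any random vector whose second moment matrix $\tensor S$ has rank at most $k$. We claim that for every fixed tuple $\xi$ in $V$,
\begin{equation}\label{eq:rand}
\Big(\E\Big\|\sum_mv_m\xi_m\Big\|^2\Big)^{1/2}\le\kappa_k\|\tensor S\|_2^{1/2}\,|\xi|.
\end{equation}
Suppose first that $\bm v$ takes finitely many values $\bm v^{(i)}$, with probabilities $p_i$. Put $T_{im}=\sqrt{p_i}\,v_m^{(i)}$. Then $\tensor T^\trans\tensor T=\tensor S$ and the left-hand side equals $|\tensor T\xi|$, so~\eqref{eq:rand} follows from the definition of $\kappa_k$. A general $\bm v$ is the $L^2$ limit of its conditional expectations on finite $\sigma$-algebras. Their second moment matrices are $\preceq\tensor S$, so neither the rank nor the norm increases. This proves the claim.

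By~\eqref{eq:w},
\[
\Lop\hat y-\bar g=\frac1M\sum_mr^m+\frac1{\sqrt{M-1}}\sum_mv_m\xi_m,\qquad \xi_m=r^m+g^m-\bar g.
\]
The first term has norm at most $\epsilon$, and $|\xi|\le\epsilon\sqrt M+\sigma(g)\sqrt{M-1}$. Now apply~\eqref{eq:rand}. Since $\bm v$ lies in the range of $\tensor A^\trans$, we always have $\operatorname{rank}\tensor S\le N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma limits how much a smoothing matrix can concentrate bounded residuals on a small set of indices. It is the source of the constant $c_\delta$.

\begin{lem}\label{lem:local}
Let $\tensor H$ be a symmetric $n\times n$ matrix of rank at most $k$, with $0\preceq\tensor H\preceq\tensor I$. Let all entries of $r\in V^n$ have norm at most $\epsilon$. Then every set $B$ of $l\ge1$ indices satisfies
\[
\frac1l\sum_{i\in B}\|(\tensor Hr)_i\|\le\kappa_k\,\epsilon\,\frac{1+\sqrt{n/l}}2.
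\]
\end{lem}

\begin{proof}
Let $\tensor P$ be the coordinate projection onto $B$, and put $\rho=\sqrt{n/l}$. Let $\tensor W$ be the positive diagonal matrix with $\tensor W^2=(1+\rho)\tensor I-\rho\tensor P$. The matrix $\tensor T=\tensor P\tensor H\tensor W$ has rank at most $k$. Since $\tensor H^2\preceq\tensor H$,
\[
\tensor T\tensor T^\trans=(1+\rho)\tensor P\tensor H^2\tensor P-\rho(\tensor P\tensor H\tensor P)^2
\preceq(1+\rho)\tensor P\tensor H\tensor P-\rho(\tensor P\tensor H\tensor P)^2\preceq\frac{(1+\rho)^2}{4\rho}\,\tensor I.
\]
The last step maximizes $(1+\rho)t-\rho t^2$ over real $t$. Moreover,
\[
|\tensor W^{-1}r|^2\le\epsilon^2\Big(l+\frac{n-l}{1+\rho}\Big)=\epsilon^2l\rho.
\]
Hence $|\tensor P\tensor Hr|=|\tensor T\tensor W^{-1}r|\le\kappa_k\,\epsilon\sqrt l\,(1+\rho)/2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
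Put $n=M+1$ and $\lambda=(M-1)\alpha$. The first two steps are deterministic.

\emph{Step 1: leaving out one field.} For scalars $\xi_1,\dots,\xi_M$, the normal equations and~\eqref{eq:w} show that $\sum_mw_m\xi_m=t_0+\bm t^\trans\bm y$, where $(t_0,\bm t)$ is the unique minimizer of
\begin{equation}\label{eq:ridge}
\sum_m(\xi_m-t_0-\bm t^\trans\bm Y^m)^2+\lambda\|\bm t\|_2^2.
\end{equation}
If the sum runs over all $m=0,\dots,M$, the vector of fitted values is $\tensor H\xi$, where
\[
\tensor H=\tfrac1n\bm1\bm1^\trans+\tensor G,\qquad \tensor G=\tensor Z(\tensor Z^\trans\tensor Z+\lambda\tensor I)^{-1}\tensor Z^\trans.
\]
Here the rows of $\tensor Z$ are $\bm Y^0,\dots,\bm Y^M$ minus their average. We have $\tensor G\bm1=\bm0$ and $0\preceq\tensor G\preceq\tensor H\preceq\tensor I$. The ranks of $\tensor G$ and $\tensor H$ are at most $N$ and $N+1$. Thus $h_i=H_{ii}$ satisfies
\begin{equation}\label{eq:lev}
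1/n\le h_i\le1,\qquad \sum_{i=0}^Mh_i\le N+1.
\end{equation}

Let $\hat\xi_i$ be the prediction at $\bm Y^i$ when the sum in~\eqref{eq:ridge} runs over $m\ne i$. Adding the point $(\bm Y^i,\hat\xi_i)$ to this problem does not change its minimizer. Hence $\hat\xi_i=(\tensor H\xi)_i+h_i(\hat\xi_i-\xi_i)$. This is the classical leave-one-out identity
\begin{equation}\label{eq:loo}
(1-h_i)\hat\xi_i=(\tensor H\xi)_i-h_i\xi_i.
\end{equation}
Both sides are linear in $\xi$, so it also holds for $\xi\in V^n$.

Apply this to $r=(r^0,\dots,r^M)$ and to $\gamma=(g^0-\tilde g,\dots,g^M-\tilde g)$. Suppose that field $i$ is observed and the other fields form the ensemble. Then $\Lop\hat y-\hat g$ equals $\hat r_i$. Since the weights sum to one and $\sum_m\gamma_m=0$, the difference $\hat g-\bar g$ equals $\chi_i:=\hat\gamma_i+\gamma_i/M$. By~\eqref{eq:loo} and~\eqref{eq:lev},
\begin{equation}\label{eq:chi}
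(1-h_i)\chi_i=(\tensor G\gamma)_i-\frac{nh_i-1}M\,\gamma_i,\qquad 0\le\frac{nh_i-1}M\le h_i.
\end{equation}

\emph{Step 2: averaging over a set of indices.} Let $B$ be any set of $l\ge\delta n$ indices. Then $N+1\le\theta l$, so
\begin{equation}\label{eq:mass}
\sum_{i\in B}h_i\le\theta l,\qquad \sum_{i\in B}(1-h_i)\ge(1-\theta)l>0.
\end{equation}
Lemma~\ref{lem:local} applies to both $\tensor H$ and $\tensor G$, and $\|(\tensor Hr)_i\|\le\epsilon+\|(\tensor Gr)_i\|$. Therefore $\sum_{i\in B}\|(\tensor Hr)_i\|\le l\Gamma\epsilon$, and~\eqref{eq:loo} gives
\begin{equation}\label{eq:sumr}
\sum_{i\in B}(1-h_i)\|\hat r_i\|\le l(\Gamma+\theta)\epsilon.
\end{equation}
In an inner product space, rewrite~\eqref{eq:loo} as
\[
2(1-h_i)\hat r_i=((2\tensor H-\tensor I)r)_i+(1-2h_i)r^i.
\]
Since $2\tensor H-\tensor I$ is a contraction and $|1-2h_i|\le1$, the left-hand side of~\eqref{eq:sumr} is then at most $\epsilon(\sqrt{ln}+l)/2\le l\,c_\delta\epsilon$.

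Next, $|\gamma|=\sqrt n\,s(g)$ and $\sum_{i\in B}h_i^2\le\theta l$. So~\eqref{eq:chi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sumg}
\sum_{i\in B}(1-h_i)\|\chi_i\|\le\big(\kappa_N\sqrt l+\sqrt{\theta l}\big)\sqrt n\,s(g)\le l\,\frac{\kappa_N+\sqrt\theta}{\sqrt\delta}\,s(g).
\end{equation}

\emph{Step 3: counting.} Let $B$ be the set of indices $i$ for which $\|\hat r_i\|$ exceeds the right-hand side of~\eqref{eq:main}. If $B$ had at least $\delta n$ elements, then~\eqref{eq:mass} would contradict~\eqref{eq:sumr}. Hence $B$ always has fewer than $\delta n$ elements. By exchangeability, all $n$ indices have the same probability of lying in $B$. Thus $\mathbb P(0\in B)\le\delta$, which proves~\eqref{eq:main}.

For~\eqref{eq:mainbar}, apply the same argument to $\|\hat r_i+\chi_i\|$, using the sum of~\eqref{eq:sumr} and~\eqref{eq:sumg}. Exchangeability still applies because $s(g)$ is invariant under permutations. The inner product versions follow from the improved form of~\eqref{eq:sumr}.
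\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We take $c_0=1/228$ and $C_0=10368$, with no attempt at optimization. The upper bounds in (ii) and (iii) follow from Theorem~\ref{thm:main}, because $\theta\to0$. In (i) we have $\theta\le2/C_0$, $\kappa_N\le2d_N$ and $d_N\ge1$. Hence
\[
Q(M,\delta)\le\frac{1+(2+\theta)\sqrt\delta}{1-\theta}\,\frac{d_N}{\sqrt\delta}\le\frac{2d_N}{\sqrt\delta}.
\]

For the lower bounds, take $g=0$ and $\epsilon=1$. By~\eqref{eq:onto}, every finitely supported law of $(\bm Y,r)\in\R^N\times V$ with $\|r\|\le1$ comes from an admissible model. Multiplying $\bm Y$ by $t>0$ and $\alpha$ by $t^2$ leaves the weights unchanged, so we may choose $\alpha$ freely. Below, $\pm$ denotes an independent fair sign. By~\eqref{eq:w},
\begin{equation}\label{eq:explicit}
\Lop\hat y=\frac1M\sum_{m=1}^Mr^m+(\bm Y^0-\bm\mu)^\trans(\tensor C+\alpha\tensor I)^{-1}\frac1{M-1}\sum_{m=1}^M(\bm Y^m-\bm\mu)\,r^m.
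\end{equation}

\emph{A model that realizes a given matrix.} Let $\bm\Phi$ and $\bm\Psi$ each have $N$ orthonormal columns. Denote their rows by $\bm\phi_j$ ($j\le n_1$) and $\bm\psi_i$ ($i\le n_2$). Let $\xi\in V^{n_1}$ satisfy $|\xi|=1$ and $\zeta:=\bm\Psi\bm\Phi^\trans\xi\ne0$. Put $\tau=|\zeta|$ and $\pi_i=\|\zeta_i\|^2/\tau^2$, so that $\sum_i\pi_i=1$. For $q,\eta\in(0,1)$ and $0<c\le\sqrt{(1-q)(1-\eta)}$, define
\begin{equation}\label{eq:model}
(\bm Y,r)=\begin{cases}
\pm(\bm\phi_j,\,c\,\xi_j)/\sqrt{p_j}&\text{with probability }p_j=(1-q)\big[(1-\eta)\|\xi_j\|^2+\eta/n_1\big],\\[2pt]
\pm(\bm\psi_i,\,0)/\sqrt{q_i}&\text{with probability }q_i=q\big[(1-\eta)\pi_i+\eta/n_2\big].
\end{cases}
\end{equation}
We call the outcomes in the second line \emph{rare}. The law is centered, $\|r\|\le1$, $\E\,\bm Y\bm Y^\trans=2\tensor I$ and $\E\,\bm Yr=c\,\bm\Phi^\trans\xi$.

\emph{Proof of (ii).} After padding with zeros, a contraction of rank at most $N$ has a singular value decomposition $\bm\Psi\bm\Sigma\bm\Phi^\trans$ with $\bm\Sigma$ of size $N\times N$. The matrix $\bm\Sigma$ is a convex combination of diagonal sign matrices, and signs can be absorbed into $\bm\Psi$. By convexity, we can therefore make $\tau$ arbitrarily close to $\kappa_N$.

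Take $q>\delta$ and $c=\sqrt{(1-q)(1-\eta)}$. By the law of large numbers, \eqref{eq:explicit} converges almost surely to $c\,(\bm Y^0)^\trans\bm\Phi^\trans\xi/(2+\alpha)$ as $M\to\infty$. If the observed field has rare outcome $i$, this limit has norm
\[
\frac{c\,\tau\sqrt{\pi_i}}{(2+\alpha)\sqrt{q_i}}.
\]
When $\pi_i>0$, this tends to $\frac\tau2\sqrt{(1-q)/q}$ as $\alpha,\eta\to0$. These outcomes have total probability at least $q(1-\eta)$, which exceeds $\delta$ for small $\eta$. Hence $\liminf_MQ(M,\delta)\ge\frac\tau2\sqrt{(1-q)/q}$. Now let $q\downarrow\delta$ and $\tau\to\kappa_N$.

\emph{Proof of (i).} With $M$ of order $N/\delta$, the matrix $\tensor C$ need not be close to its mean in spectral norm. We control the sampling error through the nuclear norm $\|\cdot\|_*$ instead.

By Lemma~\ref{lem:kappa}(d), we can choose $n_1=n_2=N$, $\bm\Phi=\tensor I$, an orthogonal $\bm\Psi$ and a tuple $\xi$ with $\tau\ge\kappa_N/3$. Use~\eqref{eq:model} with $q=16\delta\le1/2$ and $\eta=c=1/2$, and take $\alpha=1$. Then
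\[
\|\bm Y\|_2^2\le R^2:=2N/q,\qquad M\ge288^2R^2.
\]
Let $\bm Y'=\bm0$ on the rare outcomes and $\bm Y'=\bm Y$ otherwise, so that $r=\frac12\sum_jY_j'\xi_j$. Let $\tensor C'$ be the empirical cross-covariance of $\bm Y$ and $\bm Y'$. Its mean is $\tensor I$. Put
\[
\tensor K=(\tensor C+\tensor I)^{-1},\qquad \bm\Delta=\tensor C'-\tfrac13(\tensor C+\tensor I),\qquad
z=\bm\Psi\tensor K\tensor C'\xi=\tfrac13\zeta+\bm\Psi\tensor K\bm\Delta\xi.
\]
If the observed field has rare outcome $i$, then~\eqref{eq:explicit} reads
\begin{equation}\label{eq:pm}
\Lop\hat y=z_0\pm\frac{z_i}{2\sqrt{q_i}},
\end{equation}
where $z_0\in V$ depends only on the ensemble.

We first bound $\bm\Delta$ in a fixed direction. For a unit vector $\bm u$, put $s=(\bm Y'-\bm Y/3)^\trans\bm u$. Then $\E s=0$, $\E s^2=5/9$ and $\E\,\bm Ys=\bm u/3$. Expanding the empirical covariance of $\bm Y$ and $s$ gives
\[
\bm\Delta\bm u=\frac1M\sum_m\big(\bm Y^ms^m-\E\,\bm Ys\big)-\frac1{M(M-1)}\sum_{m\ne m'}\bm Y^ms^{m'}.
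\]
The two terms are uncorrelated. Their second moments are at most $R^2/M$ and $2R^2/(M(M-1))$. Hence
\begin{equation}\label{eq:dir}
\E\|\bm\Delta\bm u\|_2\le2R/\sqrt M\le1/144.
\end{equation}

By the Hahn--Banach theorem, choose $f_i\in V^*$ with $\|f_i\|=\sqrt{\pi_i}$ and $f_i(\zeta_i)=\tau\pi_i$. Define the deterministic matrix $\tensor F$ by $F_{ji}=f_i(\xi_j)$. For every orthogonal $\tensor O$,
\[
\operatorname{tr}(\tensor O\tensor F)=\sum_if_i\big((\tensor O\xi)_i\big)\le|\tensor O\xi|\le\kappa_N\le3\tau.
\]
Thus $\|\tensor F\|_*\le3\tau$. Applying~\eqref{eq:dir} to the left singular vectors of $\tensor F$ gives $\E\|\bm\Delta\tensor F\|_*\le\tau/48$. So, with probability at least $1/2$, the ensemble satisfies $\|\bm\Delta\tensor F\|_*\le\tau/24$.

Fix such an ensemble and put $b_i=(\bm\Psi\tensor K\bm\Delta\tensor F)_{ii}$. Since $\bm\Psi\tensor K$ is a contraction,
\[
f_i(z_i)=\tfrac13\tau\pi_i+b_i,\qquad \sum_i|b_i|\le\|\bm\Delta\tensor F\|_*\le\tau/24.
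\]
Let $J$ be the set of $i$ with $\pi_i\ge1/(4N)$ and $|b_i|\le\tau\pi_i/6$. Each of the two conditions fails on a set of $\pi$-mass at most $1/4$. Hence $\sum_{i\in J}\pi_i\ge1/2$ and $\sum_{i\in J}q_i>q/4$.

For $i\in J$ we have $\|z_i\|\ge\tau\sqrt{\pi_i}/6$ and $q_i\le\frac52q\pi_i=40\delta\pi_i$. By the triangle inequality, at least one of the two signs in~\eqref{eq:pm} then gives
\[
\|\Lop\hat y\|\ge\frac{\|z_i\|}{2\sqrt{q_i}}\ge\frac\tau{12\sqrt{40\delta}}\ge\frac{\kappa_N}{228\sqrt\delta}\ge\frac{c_0\,d_N}{\sqrt\delta}.
\]
The observed field is independent of the ensemble. So this inequality holds with probability greater than $\frac12\cdot\frac q4\cdot\frac12=\delta$, which proves (i).

\emph{Proof of (iii).} Fix a unit vector $e\in V$ and $q\in(\delta,1)$. Let $\bm e_1,\dots,\bm e_N$ be the standard basis of $\R^N$. Let $(\bm Y,r)$ equal $\pm(c_q\bm e_1,e)$ with probability $q$, and $\pm(\frac12\bm e_1,e)$ otherwise. Since $qc_q(c_q-1)=(1-q)/4$,
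\[
\sigma^2:=\E Y_1^2=qc_q^2+\frac{1-q}4=qc_q+\frac{1-q}2,\qquad\text{and so}\qquad \E\,Y_1r=\sigma^2e.
\]
Thus~\eqref{eq:explicit} converges almost surely to $Y_1^0\,e\,\sigma^2/(\sigma^2+\alpha)$. With probability $q>\delta$, this limit has norm $c_q\sigma^2/(\sigma^2+\alpha)$. Letting $\alpha\to0$ and $q\downarrow\delta$ gives $\liminf_MQ(M,\delta)\ge c_\delta$.

\emph{Proof of (iv).} Put $N'=\min\{N,M\}$ and fix $\eta>0$. Let $(\bm Y,r)$ equal $(\bm e_i,0)$ with probability $1/(2M)$ for each $i\le N'$. Let it equal $(\eta\sum_{i\le N'}\bm e_i,\,e)$ with probability $1/4$, and $(\bm0,0)$ with the remaining probability, which is at least $1/4$.

Consider the event that the observed outcome is some $(\bm e_i,0)$ absent from the ensemble, while the last two outcomes both occur in the ensemble. For $M\ge5$, its probability is at least
\[
\frac{N'}{2M}\Big(1-\frac1{2M}\Big)^M\Big(1-2\big(\tfrac34\big)^M\Big)>\frac{N'}{8M}\ge\delta.
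\]
On this event, an affine function of $\bm Y$ fits the ensemble residuals exactly. As $\alpha\to0$, the minimizer of~\eqref{eq:ridge} tends to the exact fit with the smallest slope. If $l$ of the outcomes $(\bm e_j,0)$ are absent, this fit has intercept zero and slope $e/(\eta l)$ in each of these $l$ coordinates. Hence $\|\Lop\hat y\|\to1/(\eta l)\ge1/(\eta N)$. There are finitely many possible samples, so the convergence is uniform on the event. Thus $Q(M,\delta)\ge1/(\eta N)$ for every $\eta>0$.
\end{proof}

\end{document}
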